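# OPTIMAL PATHS IN THE POINCARÉ AND CHEEGER BOUNDS FOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Diaconis and Stroock gave two path bounds for the spectral gap of random walk on a graph, and asked whether the Poincaré bound is always better than the Cheeger bound. Pike found a counterexample using deliberately poor paths, and asked what happens for geodesic or optimal paths. We show that the Cheeger bound can win in both cases, and that over graphs with at most $m$ vertices the largest ratio is $(\frac18+o(1))\log m$. The main tool is a sharp method for shortening random paths at almost no cost in congestion. For general reversible chains with random paths, the largest ratio is $(\frac1{16}+o(1))\log(1/\pi_*)$, where $\pi_*$ is the smallest stationary probability. If random paths and edge weights are both allowed, the Poincaré bound always wins. With weights alone, there are reversible chains on which it loses by a factor of order $\sqrt m$.

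## 1. Introduction.

**A. Basic notation.** Let $P$ be an irreducible Markov chain on a set $X$ with $m\ge2$ points, reversible with respect to $\pi$. Write $Q(x,y)=\pi(x)P(x,y)$, let $\lambda_1$ be the spectral gap, and put
$$\pi_*=\min_x\pi(x),\qquad H=\log(1/\pi_*).$$
Logarithms are natural. An *edge* is an ordered pair $e=(u,v)$ with $u\ne v$ and $Q(e)>0$. Its reversal is $\bar e$.

A *system* $\Gamma$ assigns to each ordered pair $(x,y)$ a path $\gamma_{xy}$ from $x$ to $y$ with no repeated edge. The path $\gamma_{xx}$ is empty, and $|\gamma|$ is the number of edges of $\gamma$. In a *random system* each $\gamma_{xy}$ is a random path. The *load* on $e$ is $\sum_{x,y}\pi(x)\pi(y)\mathbb P(e\in\gamma_{xy})$. Set
$$\eta(\Gamma)=\max_e\frac{\text{load on }e}{Q(e)},\qquad K(\Gamma)=\max_e\frac1{Q(e)}\sum_{x,y}\pi(x)\pi(y)\,\mathbb E\big[|\gamma_{xy}|;\ e\in\gamma_{xy}\big].$$
The Poincaré and Cheeger bounds of Diaconis and Stroock (1991), Propositions 1′ and 7, are
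$$\lambda_1\ge\frac1{K},\qquad \lambda_1\ge\frac1{8\eta^2}.\tag{1.1}$$
They credit this form of the first bound to Sinclair, and the second to Jerrum and Sinclair. Both hold for random systems [Sinclair (1992)].

Two simple facts will be used often. First, $\eta\ge1-\pi_*\ge\frac12$, as one sees from the paths leaving a state of mass $\pi_*$. Second, erasing loops from a walk increases neither its length nor any load. We may therefore build systems out of arbitrary walks.

**B. Random walk on a graph.** Let $(X,E)$ be a connected simple graph with $|E|$ undirected edges and maximum degree $d_*$. For a nonrandom system, let $\gamma_*$ be the greatest length of a path and $b$ the greatest number of paths through a directed edge. The two lower bounds that Diaconis and Stroock give for the gap of simple random walk are
$$\mathscr P(\Gamma)=\frac{2|E|}{d_*^2\gamma_*b},\qquad \mathscr C(\Gamma)=\frac{|E|^2}{2d_*^4b^2}.$$
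Their Remark 3.1 asks whether $\mathscr C\le\mathscr P$, or at least $\mathscr C\le2\mathscr P$, always holds. Our main result gives the answer for well chosen paths.

**PROPOSITION 1.** *Consider connected simple graphs with $m$ vertices and nonrandom systems.*

(a) *If $\Gamma$ consists of geodesics, then $\mathscr C(\Gamma)/\mathscr P(\Gamma)\le\frac18\{\log(m-1)+2\}$.*

(b) *Uniformly over graphs, as $m\to\infty$,*
$$\frac{\max_\Gamma\mathscr C(\Gamma)}{\max_\Gamma\mathscr P(\Gamma)}\le\Big(\frac18+o(1)\Big)\log m.$$

(c) *Fix an integer $s\ge2$ and let $c_s=(\frac12+\dots+\frac1s)/\log s$. There are graphs of maximum degree $2\cdot s!$, with $m\to\infty$, and geodesic systems $\Gamma_0$ on them such that*
$$\frac{\mathscr C(\Gamma_0)}{\max_\Gamma\mathscr P(\Gamma)}\ge\Big(\frac{c_s}8-o(1)\Big)\log m.$$

Since $c_s\to1$, the constant $\frac18$ is best possible in both (a) and (b). The case $s=2$ gives a logarithmic ratio with maximum degree 4.

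REMARK. Part (a) explains why small examples are misleading. For geodesics, $\mathscr C\le\mathscr P$ on every graph with at most 404 vertices, and $\mathscr C\le2\mathscr P$ on every graph with at most 1.2 million vertices.

**C. Reversible chains.** A system that minimizes $b$ may contain very long paths. To prove (b) we must shorten them while keeping the congestion asymptotically the same. This can be done for any reversible chain.

**PROPOSITION 2 (Shortening).** *Let $\Gamma$ be a random system, $\eta=\eta(\Gamma)$ and $0<\delta\le\frac1{10}$. There is a random system $\Gamma'$ with $\eta(\Gamma')\le(1+19\delta)\eta$ such that, with probability one,*
$$|\gamma'_{xy}|\le\frac{\eta}{2(1-\delta)}\log\frac1{\pi(x)\pi(y)}+\frac{5\eta}{\delta^3}\qquad\text{for all }x,y.$$

The coefficient $\frac12$ cannot be lowered, whatever congestion is allowed (Remark 2.1). The same construction gives the sharp comparison of the bounds (1.1).

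**PROPOSITION 3.** *Let $K_{\min}$ and $\eta_{\min}$ be the minima over random systems. There is an absolute constant $C$ such that every irreducible reversible chain satisfies*
$$\frac{K_{\min}}{8\eta_{\min}^2}\le\frac H{16}+CH^{3/4}.$$
*For simple random walk on the graphs of Proposition 1(c),*
$$\frac{K_{\min}}{8\eta(\Gamma_0)^2}\ge\Big(\frac{c_s}{16}-o(1)\Big)H.$$

On graphs, $K$ equals the constant $\kappa$ in Proposition 1 of Diaconis and Stroock. Thus the examples defeat all three of their Poincaré bounds.

**D. Weights.** For a positive function $w$ on edges, let $|\gamma|_w=\sum_{e\in\gamma}w(e)$ and
$$K_w(\Gamma)=\max_e\frac1{Q(e)w(e)}\sum_{x,y}\pi(x)\pi(y)\,\mathbb E\big[|\gamma_{xy}|_w;\ e\in\gamma_{xy}\big].$$
The Cauchy–Schwarz inequality again gives $\lambda_1\ge1/K_w$; see Kahale (1997). The choices $w=1$ and $w=1/Q$ give $K$ and $\kappa$.

**PROPOSITION 4.** (a) *Every irreducible reversible chain has a random system $\Gamma$ and weights $w$ with $K_w(\Gamma)\le5\eta_{\min}^2$.*

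(b) *For each $n\ge2$, there is a reversible chain with $m=n^2+2$ and $\pi_*\ge1/(2m)$ that has a nonrandom system with $\eta\le4$, while $K_w(\Gamma)\ge2n$ for every nonrandom $\Gamma$ and every $w$.*

So the best Poincaré bound always beats $1/(8\eta^2)$ when both weights and random paths are available, and neither suffices alone. Part (b) also shows that randomness is needed in Propositions 2 and 3.

**E. Related work.** Fulman and Wilmer (1999) proved $\mathscr C\le\mathscr P$ for trees, and for geodesics in vertex transitive graphs. Pike (2012) proved it for paths along a spanning tree, and whenever $\gamma_*$ is at most eight times the mean path length. He also disproved it for arbitrary systems, by sending one pair in a complete graph along a Hamiltonian path. On that graph the best Poincaré bound is exact. He therefore asked whether the best Poincaré bound always beats the best Cheeger bound, and what happens for geodesics. Proposition 1 answers both questions.

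For chains that are not simple random walks, a ratio of order $H$ is easily obtained from a biased walk on an interval. The content of Proposition 3 is the constant, and the fact that graphs attain it.

Short paths of low congestion go back to Leighton and Rao (1999). For regular graphs, their theorem and the shortening lemma of Kolman and Scheideler (2006) give congestion $(1+\delta)\eta$ with lengths $O(\delta^{-1}\eta\log m)$. This already yields an upper bound of order $\log m$ for random systems. Proposition 2 removes the factor $\delta^{-1}$ from the logarithmic term and finds its exact coefficient.

Several standard devices appear below:

- routing through a random intermediate point [Valiant and Brebner (1981)];
- randomized rounding [Raghavan and Thompson (1987)];
- the random walk that follows a flow [see, e.g., Kelner and Maymounkov (2009)].

The proof of Proposition 4(a) uses the semidefinite formulation of Kahale (1997). Its passage from first to second moments is in the spirit of Cheeger's argument and of Matoušek (1997).

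Section 2 contains the examples. Section 3 proves Proposition 2 and the upper bound in Proposition 3. Section 4 completes Proposition 1, and Section 5 treats weights.

## 2. Examples.

The following lemma converts random systems into nonrandom ones.

**LEMMA 1.** *Suppose that in a random system the expected number of paths through each edge is at most $M$. For every $\tau>0$, one can choose a possible value of each path so that*
$$b\le\frac{M(e^\tau-1)+2\log m}{\tau}.$$

PROOF. Sample the paths independently, and let $b_e$ count those through $e$. There are fewer than $m^2$ edges, so $\mathbb E\sum_e\exp(\tau b_e)\le m^2\exp\{M(e^\tau-1)\}$. Take an outcome for which the sum is at most its mean. □

**EXAMPLE 2.1 (A tapered butterfly).** This example proves Proposition 1(c) and the second assertion of Proposition 3. Fix $s\ge2$, let $k\to\infty$, and put
$$R=s!,\qquad L=Rk^2,\qquad T=k(s-1),\qquad \Lambda=k\Big(\frac12+\dots+\frac1s\Big).$$

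*Vertices.* A *shape* is an integer vector $a=(a_0,\dots,a_k)$ with $a_0=1$ and $1\le a_i\le s$. Start with $a^0=(1,\dots,1)$ and raise one coordinate by one at a time, in any order, until $a^T=(1,s,\dots,s)$ is reached. Let $v_t$ be the new value of the coordinate raised at move $t$, and let $W_t=R\prod_ia^t_i$. Then
$$W_t-W_{t-1}=\frac{W_t}{v_t},\qquad \frac{s}{s-1}\le\frac{W_t}{W_{t-1}}\le2.\tag{2.1}$$
*Stage* $t$ consists of $L/v_t$ layers. Each layer is a copy of the group $\mathbb Z_R\times\prod_i\mathbb Z_{a_i^t}$, and so has *width* $W_t$. Arrange the stages in the order $1,\dots,T,T,\dots,1$, and number the layers consecutively.

There are $2L\Lambda$ layers. By (2.1), for $t\le T$ the first $t$ stages contain $L(W_t-W_0)$ vertices. Hence
$$m=2L(W_T-W_0)\ge LW_T,\qquad \log m=k\log s+O(\log k),$$
and $\Lambda=(c_s+o(1))\log m$.

*Edges.* Edges join consecutive layers only. Those between layers $j$ and $j+1$ form *step* $j$. Each step has one *active* coordinate $i\in\{0,\dots,k\}$. If the two layers have different shapes, it is the coordinate in which they differ. Otherwise $i\equiv j\pmod{k+1}$.

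Let $q$ be the larger of the two sizes of the active coordinate; it divides $R$. Write vertices as $(z,u)$ with $z\in\mathbb Z_R$. Join $(z,u)$ in layer $j$ to $(z',u')$ in layer $j+1$ when
$$z\equiv z'\pmod q\qquad\text{and}\qquad u,u'\text{ agree outside coordinate }i.$$

Let $W$ be the smaller of the two widths at a step. A vertex in a layer of width $W$ has exactly $R$ neighbors across the step, and a vertex in a wider layer has fewer. So the step has $RW$ edges. The widths first rise and then fall, which gives
$$d_*=2R,\qquad |E|=R(m-W_T)=(1-o(1))Rm.\tag{2.2}$$
Moreover, one side of the step contains at most $LW$ vertices.

*Distances.* Let $r=2k+2$. For large $k$ every stage has more than $6r$ layers. Any $r$ consecutive steps therefore include at most one change of shape, and every coordinate is active in at least one of them.

It follows that two vertices whose layers are at least $r$ apart are joined by a path that visits each intervening layer once. Indeed, set each $u_i$ to its target value at the last step where $i$ is active, and set $z$ at a step where coordinate $0$ is active. Call such a pair *far*. All geodesics of a far pair move monotonically through the layers. Any other pair is at distance less than $3r$, since it can be joined through a layer lying $r$ beyond both of its layers.

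*Symmetry.* The edges of a step form a subgroup of the product of its two layers. Hence translating each layer by the corresponding vertex of a monotone path through all the layers is an automorphism. Every edge extends to such a path. So the automorphisms that preserve the layers act transitively on the edges of each step.

*A geodesic system.* Join each pair by a uniformly random geodesic. Fix a step and a direction. By symmetry, its $RW$ edges carry the same expected number of paths.

Far pairs contribute at most $LWm$ crossings in total. Any other pair whose geodesic crosses the step has both endpoints in the nearest $6r$ layers, and these have width at most $2W$. Such pairs contribute at most
$$(12rW)^2\cdot3r\le432r^3Wm/L$$
crossings. The expected number of paths through an edge is thus at most
$$\frac{Lm}R\Big(1+\frac{432r^3}{L^2}\Big)=(1+o(1))\frac{Lm}R.$$
Lemma 1 with $\tau=1/k$ gives a nonrandom geodesic system $\Gamma_0$ with
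$$b(\Gamma_0)\le(1+o(1))\frac{Lm}R,\qquad \eta(\Gamma_0)\le\frac{d_*^2b(\Gamma_0)}{2|E|}\le(2+o(1))L.\tag{2.3}$$

*Arbitrary systems.* Let $t=\lfloor\sqrt k\rfloor$, and let $S$ be the union of the first $t$ stages. By (2.1), $|S|=(1-o(1))LW_t=o(m)$. Exactly $RW_t$ edges leave $S$. So every nonrandom system has
$$b\ge\frac{|S|(m-|S|)}{RW_t}=(1-o(1))\frac{Lm}R,\qquad \gamma_*\ge2L\Lambda-1.$$
In particular, $\Gamma_0$ is asymptotically optimal for both $\mathscr P$ and $\mathscr C$. By (2.2) and (2.3), every nonrandom $\Gamma$ satisfies
$$\frac{\mathscr C(\Gamma_0)}{\mathscr P(\Gamma)}=\frac{|E|\,\gamma_*(\Gamma)\,b(\Gamma)}{4d_*^2\,b(\Gamma_0)^2}\ge(1-o(1))\frac{Rm\cdot2L\Lambda}{16R^2\cdot Lm/R}=(1-o(1))\frac\Lambda8.$$
This proves Proposition 1(c).

Now let $S'$ be the set of vertices beyond the first $T-t$ stages. For simple random walk, $\pi(S')=1-o(1)$ by (2.1) and (2.2). Each stage has at most $L/2$ layers, so the distance from $S$ to $S'$ is at least $L\Lambda-Lt$. The set $S$ contains $R(|S|-W_t)$ undirected edges, so
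$$\pi(S)/Q(S\times S^c)\ge(2-o(1))L.$$
Every path from $S$ to $S'$ uses an edge leaving $S$. Summing over these edges, every random system has
$$K\ge\frac{\pi(S)\pi(S')(L\Lambda-Lt)}{Q(S\times S^c)}\ge(2-o(1))L^2\Lambda.$$
All degrees lie between $R$ and $2R$, so $H=\log m+O(1)$. With (2.3), this proves the second assertion of Proposition 3. □

REMARK 2.1. These graphs have diameter at least $(c_s-o(1))\eta(\Gamma_0)H$. This shows that the coefficient $\frac12$ in Proposition 2 is best possible. Also, consecutive values of $k$ give asymptotically equal values of $\log m$. Thus the extremal ratios in the abstract hold as the bound on $m$, or on $H$, tends to infinity through all values.

**EXAMPLE 2.2 (Two heavy states).** This example proves Proposition 4(b). Take states $a,1,2,\dots,n^2,a'$. With $Z=n^2+2n$, let
$$\pi(a)=\pi(a')=n/Z,\qquad \pi(i)=1/Z.$$
Put $Q(x,y)=\frac12\pi(x)\pi(y)$ for distinct $x,y$, except that $Q(a,a')=0$. Then add $\frac14\pi(a)\pi(a')$ to $Q$, in both directions, on each edge of the *long path* $a,1,2,\dots,n^2,a'$. Row $x$ of $Q$ sums to at most $\pi(x)$, and the remainder is assigned to holding.

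Join $a$ and $a'$ by the long path, and join every other pair by a single edge. This system has $\eta\le4$.

Now take any nonrandom system and any weights, and let $\gamma=\gamma_{aa'}$. For each $e\in\gamma$,
$$w(e)K_w\ge\pi(a)\pi(a')|\gamma|_w/Q(e).$$
Summing over $e\in\gamma$ gives
$$K_w\ge\frac{n^2}{Z^2}\sum_{e\in\gamma}\frac1{Q(e)}.$$
If $\gamma$ uses an edge outside the long path, that edge has $Q(e)\le n/(2Z^2)$. Otherwise $\gamma$ uses at least $n^2+1$ edges, each with $Q(e)\le n^2/(2Z^2)$. In both cases $K_w\ge2n$. □

## 3. Shortening paths.

**A. Following a flow.** The idea is to merge the paths leaving badly placed states into a single flow, and then to follow that flow without remembering where one started. Each of these states supplies a fixed fraction of the flow passing through it. This forces the lengths to have a geometric tail.

For a nonnegative function $\theta$ on edges, write
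$$\theta^+(z)=\sum_y\theta(z,y),\qquad \theta^-(z)=\sum_y\theta(y,z).$$
Suppose $\mu$ and $\nu$ are nonnegative measures with
$$I:=\mu+\theta^-=\nu+\theta^+.$$
The *flow walk* at $z$ stops with probability $\nu(z)/I(z)$, and moves to $y$ with probability $\theta(z,y)/I(z)$. Write $\mathbb P_\mu=\sum_x\mu(x)\mathbb P_x$. Under this measure, states with $I=0$ are never reached.

**LEMMA 2.** (i) *Under $\mathbb P_\mu$ the expected number of visits to $z$ is at most $I(z)$. Hence the walk stops, crosses $e$ at most $\theta(e)$ times in expectation, and stops at $z$ with mass at most $\nu(z)$.*

(ii) *Suppose $\theta^-\le\rho I$ on a set $B$, and let $N$ be the total number of visits to $B$. Then $\mathbb P_\mu(N>j)\le\rho^j\nu(X)$ for all integers $j\ge1$.*

PROOF. Let $Z_t$ be the position at time $t$, and $N_t$ the number of visits to $B$ at times $0,\dots,t$. Put
$$O_{n,0}(z)=\sum_{t\le n}\mathbb P_\mu(Z_t=z),\qquad O_{n,j}(z)=\sum_{t\le n}\mathbb P_\mu(Z_t=z,\ N_t>j)\quad(j\ge1).$$
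We show by induction on $n$ that $O_{n,j}\le\rho^jI$ for all $j\ge0$. This is clear for $n=0$. For $j=0$, the induction hypothesis gives $O_{n+1,0}\le\mu+\theta^-=I$.

For $j\ge1$, let $j'=j-1$ if $z\in B$, and $j'=j$ otherwise. Then
$$O_{n+1,j}(z)\le\sum_yO_{n,j'}(y)\frac{\theta(y,z)}{I(y)}\le\rho^{j'}\theta^-(z)\le\rho^jI(z).$$
Let $n\to\infty$. The case $j=0$ is (i). For (ii), multiply by the stopping probability $\nu(z)/I(z)$ and sum over $z$. □

**B. Proof of Proposition 2.** We may assume that the given paths are self-avoiding. Replace $\gamma_{xy}$, with probability $\frac12$, by the reversal of $\gamma_{yx}$. The load on $e$ is still at most $\eta Q(e)$, and now the reversal of $\gamma_{yx}$ has the law of $\gamma_{xy}$. Put
$$\ell=\eta/\delta^3,\qquad \eta'=\eta/(1-\delta).$$

*Step 1. Most states are well connected.* Summing the loads over all edges gives
$$\sum_{x,y}\pi(x)\pi(y)\mathbb E|\gamma_{xy}|\le\eta.$$
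Call $(x,y)$ *good* if $\mathbb P(|\gamma_{xy}|>\ell)\le\delta$, and *bad* otherwise. This relation is symmetric. By Markov's inequality, the bad pairs have $\pi\times\pi$ measure at most $\delta^2$. Let
$$A=\big\{x:\ \pi\{y:(x,y)\text{ is bad}\}\le\delta\big\},\qquad B=X\setminus A.$$
Then $\pi(B)\le\delta$. For a good pair, let $\hat\gamma_{xy}$ be $\gamma_{xy}$ conditioned to have length at most $\ell$.

For $u,v\in A$, define a *detour* from $u$ to $v$ as follows. Choose $z$ from $\pi$, conditioned on both $(u,z)$ and $(z,v)$ being good. This event has probability at least $1-2\delta$. Then follow $\hat\gamma_{uz}$ and $\hat\gamma_{zv}$. A detour has length at most $2\ell$.

Suppose detours are taken according to a measure on $A\times A$ whose two marginals are at most $\alpha\pi$. Comparing each of the two legs with the original system, their load on $e$ is at most
$$\frac{2\alpha\,\eta Q(e)}{(1-\delta)(1-2\delta)}\le3\alpha\,\eta Q(e).\tag{3.1}$$

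*Step 2. Escaping from $B$.* If $B$ is empty, this step is not needed. Otherwise let
$$\theta(e)=\frac1{\pi(A)}\sum_{x\in B,\,y\in A}\pi(x)\pi(y)\mathbb P(e\in\gamma_{xy}).$$
Lemma 2 applies with $\mu=\pi1_B$ and $\nu=\{\pi(B)/\pi(A)\}\pi1_A$. Let $F(e)$ be the original load due to pairs in $A\times A$. The pairs in $B\times A$ have load $\pi(A)\theta(e)$, and by symmetry those in $A\times B$ have load $\pi(A)\theta(\bar e)$. Therefore
$$\frac{F(e)}{1-\delta}+\theta(e)+\theta(\bar e)\le\eta'Q(e).\tag{3.2}$$
Summing over the edges leaving a state gives $\theta^++\theta^-\le\eta'\pi$. On $A$, this gives $I=\theta^-\le\eta'\pi$. On $B$ we have $I=\theta^+$ and $\theta^+-\theta^-=\pi$. So $\eta'\ge1$ and
$$\frac{\theta^-}{I}\le\frac{\eta'-1}{\eta'+1}\le e^{-2/\eta'}\qquad\text{on }B.$$
For $x\in B$ let $j_x=\lceil\frac12\eta'\log(1/\pi(x))\rceil$. Since $\nu(X)=\pi(B)\le\delta$, Lemma 2(ii) yields
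$$\mathbb P_x(N>j_x)\le\frac{\delta e^{-2j_x/\eta'}}{\pi(x)}\le\delta.\tag{3.3}$$

To control the time spent in $A$, also stop the walk with probability $\delta/\eta'$ at each visit to $A$. The resulting walk is an initial segment of the flow walk, and it ends in $A$. The expected number of steps it takes from states of $A$ is at most $\eta'/\delta$. This number therefore exceeds $\ell$ with probability at most $\delta^2/(1-\delta)\le\delta$. Under $\mathbb P_\mu$, the mass ending at $z\in A$ is at most
$$\nu(z)+\frac\delta{\eta'}I(z)\le\Big(\frac\delta{1-\delta}+\delta\Big)\pi(z).$$

Let $\sigma_x$ be this walk from $x$, conditioned to have length at most $j_x+\ell$. By (3.3) and the last paragraph, the condition has probability at least $1-2\delta$. Consequently,
$$\sum_{x\in B}\pi(x)\mathbb P(e\in\sigma_x)\le\frac{\theta(e)}{1-2\delta},\qquad \sum_{x\in B}\pi(x)\mathbb P(\sigma_x\text{ ends at }z)\le3\delta\pi(z).\tag{3.4}$$

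*Step 3. The new system.* For $x\in A$, let $\sigma_x$ be empty. If $(x,y)$ is a good pair in $A\times A$, take $\gamma'_{xy}=\hat\gamma_{xy}$. For any other pair, follow $\sigma_x$, take a detour to the endpoint of an independent $\sigma_y$, and follow $\sigma_y$ backward. Then erase loops.

Since $\ell\ge2$,
$$|\gamma'_{xy}|\le\frac{\eta'}2\Big(1_B(x)\log\frac1{\pi(x)}+1_B(y)\log\frac1{\pi(y)}\Big)+5\ell.\tag{3.5}$$
This gives the stated length bound.

By (3.2) and (3.4), the good pairs in $A\times A$ and the pieces $\sigma_x,\sigma_y$ together have load at most
$$\frac{\eta'Q(e)}{1-2\delta}\le(1+4\delta)\eta Q(e).$$
Consider next the detours that start at $u\in A$. Those with $x\in B$ have mass at most $3\delta\pi(u)$, by (3.4). The others have $x=u$, with $y\in B$ or $(u,y)$ bad, and so have mass at most $2\delta\pi(u)$. The same estimates hold for detours ending at $u$. By (3.1) with $\alpha=5\delta$, the detours have load at most $15\delta\eta Q(e)$. Hence $\eta(\Gamma')\le(1+19\delta)\eta$. □

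**C. Proof of the upper bound in Proposition 3.** Apply the construction with $\eta=\eta_{\min}$. By (3.5), a pair outside $B\times B$ has length at most $\frac12\eta'H+5\ell$. A pair in $B\times B$ may need a further $\frac12\eta'H$.

The pairs in $B\times B$ carry little load. Their detours have marginals at most $3\delta^2\pi$. So by (3.1), (3.2) and (3.4), their total load is at most
$$\{\delta(1+4\delta)+9\delta^2\}\eta Q(e)\le3\delta\eta Q(e).$$
It follows that
$$K(\Gamma')\le(1+19\delta)\eta\Big(\frac{\eta'H}2+5\ell\Big)+3\delta\eta\,\frac{\eta'H}2\le\eta^2\Big(\frac{1+22\delta}{1-\delta}\cdot\frac H2+\frac{15}{\delta^3}\Big).$$
Take $\delta=\frac1{10}\min(1,H^{-1/4})$, and recall that $H\ge\log2$. □

## 4. Upper bounds for graphs.

In this section we use the chain that moves along each edge of the graph with probability $1/d_*$ and otherwise holds. It has $\pi=1/m$ and $Q(e)=1/(d_*m)$. A nonrandom system has
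$$\eta=\frac{bd_*}m\ge1-\frac1m.$$

**A. Geodesics.**

PROOF OF PROPOSITION 1(a). Let $D=\gamma_*$ be the diameter, and let $x$ be an endpoint of a geodesic of length $D$. For $0\le j<D$, let $F_j$ be the fraction of vertices within distance $j$ of $x$. Then $F_0=1/m$ and $F_{D-1}\le1-1/m$.

At least $m^2F_j(1-F_j)/b$ edges leave the ball of radius $j$. The sphere of radius $j$ meets all these edges, and also all edges leaving the ball of radius $j-1$. For $1\le j<D$, put
$$p=F_j(1-F_{j-1}),\qquad q=F_{j-1}(1-F_j),\qquad \Delta=p-q=F_j-F_{j-1}.$$
Counting the edges at the sphere gives
$$\eta\Delta\ge F_{j-1}(1-F_{j-1})+F_j(1-F_j)=p+q-\Delta^2.$$
Divide by $p+q$, and use $\Delta\le p+q$ and $(p-q)/(p+q)\le\frac12\log(p/q)$. This yields
$$1\le\frac\eta2\Big(\log\frac{F_j}{1-F_j}-\log\frac{F_{j-1}}{1-F_{j-1}}\Big)+F_j-F_{j-1}.$$
Summing over $j$,
$$D\le\eta\log(m-1)+2-\frac2m\le\eta\{\log(m-1)+2\}.$$
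Finally, $2|E|\le d_*m$ gives $\mathscr C/\mathscr P=D|E|/(4d_*^2b)\le D/(8\eta)$. □

**B. Optimal paths.**

PROOF OF PROPOSITION 1(b). Let $\Gamma$ minimize $b$, so that it maximizes $\mathscr C$. Write $b=b(\Gamma)$ and $\eta=bd_*/m$. For any nonrandom system $\Gamma'$, with parameters $\gamma'_*$ and $b'$,
$$\frac{\mathscr C(\Gamma)}{\mathscr P(\Gamma')}=\frac{|E|\gamma_*'b'}{4d_*^2b^2}\le\frac18\cdot\frac{\gamma_*'}\eta\cdot\frac{b'}b.\tag{4.1}$$

*Case 1: $b\ge\log^2m$.* Apply Proposition 2 with $\delta=\frac1{10}(\log m)^{-1/4}$. The new paths have length at most $(1+o(1))\eta\log m$. The expected number through an edge is at most $(1+19\delta)b$. Lemma 1 with $\tau=(\log m)^{-1/2}$ gives a nonrandom system with $b'\le(1+o(1))b$. The result follows from (4.1).

*Case 2: $b<\log^2m$.* Rounding may now be costly, but the paths can be made much shorter. Carry out the symmetrization and Step 1 of Section 3B with $\delta=\frac1{10}$. In place of Step 2, use
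$$\theta(e)=\frac1{\pi(A)}\sum_{x\in X,\,y\in A}\pi(x)\pi(y)\mathbb P(e\in\gamma_{xy})\le2\eta Q(e),$$
with $\mu=\pi$ and $\nu=\pi(\cdot\mid A)$.

Here $\theta^-\le2\eta\pi$ and $I=\pi+\theta^-$. So Lemma 2(ii) applies to the whole set $X$, with
$$\rho=\frac{2\eta}{1+2\eta}\le e^{-1/(4\eta)}.$$
The flow walk moves from $x$ to $y$ with probability at most $2\eta Q(x,y)/\pi(x)\le2b\pi(y)$. Conditioning on its first step, for every $x$ and $j\ge1$,
$$\mathbb P_x(\text{length}>j)\le2b\,\mathbb P_\pi(N>j)\le2b\,e^{-j/(4\eta)}.$$
This is at most $\frac12$ when $j=\lceil4\eta\log(4b)\rceil$. Let $\sigma_x$ be the walk conditioned to have length at most this $j$.

Join every pair by $\sigma_x$, a detour and the reversal of $\sigma_y$. The first and last pieces each have load at most $4\eta Q(e)$. The detours have marginals at most $2\nu\le4\pi$, so by (3.1) their load is at most $12\eta Q(e)$. Thus the expected number of paths through an edge is at most $20b$, and all lengths are $O(\eta\log(4b))$.

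Apply Lemma 1 with $\tau=\frac12\log\log m$. The right side of (4.1) is then at most a constant times
$$\frac{\log(4b)}{b}\cdot\frac{b\sqrt{\log m}+\log m}{\log\log m}=O\Big(\sqrt{\log m}+\frac{\log m}{\log\log m}\Big)=o(\log m).\qquad\square$$

## 5. Weighted Poincaré bounds.

PROOF OF PROPOSITION 4(a). Write $\eta=\eta_{\min}$. For a random system of self-avoiding paths, define a symmetric nonnegative matrix, indexed by edges, by
$$M_\Gamma(e,e')=\{Q(e)Q(e')\}^{-1/2}\sum_{x,y}\pi(x)\pi(y)\mathbb P(e,e'\in\gamma_{xy}).$$
With $v=w\sqrt Q$, we have $K_w(\Gamma)=\max_e(M_\Gamma v)(e)/v(e)$. If $c$ exceeds the largest eigenvalue of $M_\Gamma$, then $v=\sum_{j\ge0}c^{-j}M_\Gamma^j\mathbf 1$ is positive and $M_\Gamma v\le cv$. It therefore suffices to find $\Gamma$ for which this eigenvalue is at most $(2+\sqrt5)\eta^2$.

The largest eigenvalue is the maximum of $\operatorname{tr}(M_\Gamma Y)$ over positive semidefinite $Y$ of trace one. The matrices $M_\Gamma$ form a compact convex set. By the minimax theorem, we may choose $\Gamma$ after seeing $Y$.

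Put $\psi(e)=\{Y(e,e)/Q(e)\}^{1/2}$. Since $Y(e,e')\le\{Y(e,e)Y(e',e')\}^{1/2}$,
$$\operatorname{tr}(M_\Gamma Y)\le\sum_{x,y}\pi(x)\pi(y)\mathbb E|\gamma_{xy}|_\psi^2.$$
Define symmetric lengths $\phi\ge0$ by $\phi(e)^2=\frac12\{\psi(e)^2+\psi(\bar e)^2\}$, so that $\sum_eQ(e)\phi(e)^2=1$. Let $d$ be the shortest path pseudometric for $\phi$. Choose $\gamma_{xy}$ to be a shortest path and $\gamma_{yx}$ its reversal. The triangle inequality in $\mathbb R^2$ gives
$$|\gamma_{xy}|_\psi^2+|\gamma_{yx}|_\psi^2\le2d(x,y)^2.$$
It remains to show that $V:=\sum_{x,y}\pi(x)\pi(y)d(x,y)^2$ is at most $(2+\sqrt5)\eta^2$.

Summing along the paths of a system that attains $\eta$ shows that every pseudometric $d'$ satisfies
$$\sum_{x,y}\pi(x)\pi(y)d'(x,y)\le\eta\sum_eQ(e)d'(e).\tag{5.1}$$
Let $g(x)=\sum_z\pi(z)d(x,z)$, and let $G$ be its norm in $L^2(\pi)$. By (5.1) with $d'=d$ and the Cauchy–Schwarz inequality, the mean of $g$ is at most $\eta$.

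Suppose $f\ge0$ is 1-Lipschitz for $d$. Apply (5.1) to $d'(x,y)=|f(x)^2-f(y)^2|$, which is at least $(f(x)-f(y))^2$. This gives
$$2\operatorname{Var}(f)\le\eta\sum_{e=(x,y)}Q(e)\phi(e)\{f(x)+f(y)\}.$$
Use this first for $f=g$. Then use it for $f=d(z,\cdot)$, and average over $z$ with weights $\pi(z)$. The right side is the same in both cases, and it is at most $2\eta G$ by Cauchy–Schwarz. Hence
$$G^2-\eta^2\le\eta G,\qquad V-G^2\le\eta G.$$
The first inequality gives $G\le\frac12(1+\sqrt5)\eta$. The second then gives $V\le(2+\sqrt5)\eta^2$. □
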